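# A SHORT CONVERGENCE PROOF FOR MINIMIZATION ON A FINITE SET UNDER RANDOM NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed function on a finite set is observed with independent Gaussian errors. Each new point maximizes an expected utility computed from a nonsingular Gaussian model. We give a short proof of Katkauskaitė's theorem that the least conditional mean converges to the minimum of the function, and we obtain convergence with probability one. The utilities are assumed nonnegative, integrable and zero above the current estimate of the minimum. Uniformly in the step number, they must be continuous at that estimate and stay away from the zero function. Sign and uniformity are implicit in the original proof, and examples show that the theorem is false without them.

**Key words:** global optimization, random noise, Gaussian model, expected utility, convergence.

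**1. Introduction. Statement of the problem.** When a multimodal function can be evaluated only with error, the next evaluation is often chosen with the help of a statistical model. Following the approach of Žilinskas (1986), Katkauskaitė (1990) studied such a procedure on a finite set.

Let $f$ be an arbitrary fixed real function on a finite set $\widehat A$. The observations are $z_i=f(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. The model is a centred Gaussian vector $\xi(x)$, $x\in\widehat A$, independent of the errors, with a positive definite covariance matrix $R$. Denote by $\mathrm M_k$ the expectation in the model given $\xi(x_i)+\varepsilon_i=z_i$, $i\le k$, and put

$$m_k(x)=\mathrm M_k\,\xi(x),\qquad y_{0k}=\min_{x\in\widehat A}m_k(x).$$

The basic algorithm, now called expected improvement, is

$$x_{k+1}\in\arg\max_{x\in\widehat A}\ \mathrm M_k\,(y_{0k}-\xi(x))_+ . \tag{1}$$

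Theorem 1 of Katkauskaitė (1990) asserts that $y_{0k}\to\min f$ in probability, also when the positive part in (1) is replaced by a general utility function. The proof compares a point observed infinitely often with a neglected point. It expresses the weights of the conditional mean by cofactors, bounds the variance of the neglected point from below in two separate cases, and computes the limits of the weights. It finishes by referring to an argument of Žilinskas (1986).

Later work also establishes consistency by showing that no point is neglected; see Frazier et al. (2009) and Frazier and Powell (2011). Ryzhov (2016) analyses expected improvement for a diagonal $R$. Bect et al. (2019) and Wang et al. (2025) treat continuous domains, with $f$ drawn from the model. Wang and de Freitas (2014) bound the regret of a rescaled version of (1) for a fixed $f$. The closest later treatment of a fixed $f$ with a correlated model is that of Cakmak et al. (2022, Section 6.1). It concerns a different sampling rule and rests on three separate lemmas about the conditional correlations, variances and means.

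In this paper we keep Katkauskaitė's comparison of two points and replace the whole analysis of the conditional distribution by the single identity (3). The identity is familiar as the formula for the resolution matrix of a linear inverse problem (Tarantola, 2005). The simplification comes from applying it after showing that all conditional variances vanish together. No variance then has to be estimated from below in terms of the number of observations, and observed and unobserved points need not be separated. The only limit theorem used is the classical strong law of large numbers.

Section 2 contains the complete proof, for utilities satisfying conditions C1 and C2 stated there. These include a sign condition and a uniformity condition that the printed statement omits. Section 3 shows that the original proof relies on them and that they cannot be dropped.

**2. Convergence of the algorithm.** We begin with the parameters of the conditional distribution. Let $n_k(x)$ be the number of observations at $x$ among the first $k$. Let $\widehat z_k(x)$ be their average, with $\widehat z_k(x)=0$ if there are none, and put $N_k=\operatorname{diag}(n_k(x))$. By Bayes' formula, the conditional density of $\xi$ at a vector $v$ is proportional to

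$$\exp\Big\{-\tfrac12v^{\top}R^{-1}v-\tfrac1{2\sigma^2}\sum_{i\le k}(z_i-v(x_i))^2\Big\}.$$

Its covariance matrix and mean are therefore

$$S_k=(R^{-1}+\sigma^{-2}N_k)^{-1},\qquad m_k=W_k\widehat z_k,\qquad\text{where } W_k=\sigma^{-2}S_kN_k. \tag{2}$$

Since $N_k$ is nondecreasing, the variances $s_k(x)=S_k(x,x)$ are nonincreasing in $k$, and $0<s_k(x)\le R(x,x)$.

**Lemma.** For any sequence of observation points:

(i) the matrices $W_k$ are bounded;

(ii) if $n_k(x)\to\infty$, then $s_k(x)\to0$;

(iii) if $s_k(x)\to0$ for all $x$, then $W_k\to I$ and $n_k(x)\to\infty$ for all $x$.

**Proof.** The equality $S_k(R^{-1}+\sigma^{-2}N_k)=I$ says that

$$W_k=I-S_kR^{-1}. \tag{3}$$

As $S_k(x,x')^2\le s_k(x)s_k(x')$, the matrices $S_k$ are bounded, and they tend to zero if their diagonals do. So (3) gives (i) and the first claim of (iii). By (2), the diagonal entries of $W_k$ are $n_k(x)s_k(x)/\sigma^2$. Their boundedness gives (ii), and their convergence to 1 gives the second claim of (iii). ∎

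Now consider the general algorithm

$$x_{k+1}\in\arg\max_{x\in\widehat A}U_k(x),\qquad U_k(x)=\mathrm M_k\,u_k(\xi(x)). \tag{4}$$

The point $x_1$ is arbitrary. The utility function $u_k$ and the resolution of ties may depend on the first $k$ observations. Write $g_k(t)=u_k(y_{0k}-t)$ for the utility of an improvement of size $t$. We assume that the following conditions hold on almost every run.

C1. Each $u_k$ is nonnegative, vanishes for $y\ge y_{0k}$, and is integrable with respect to the standard Gaussian distribution.

C2. $\displaystyle\lim_{t\downarrow0}\,\sup_k g_k(t)=0$, and $\displaystyle\liminf_{k\to\infty}\int_0^Tg_k(t)\,dt>0$ for some $T>0$.

No monotonicity is required, and $U_k(x)=+\infty$ is allowed. If $g_k=g$ for all $k$, then C2 says only that $g$ is continuous at zero and does not vanish almost everywhere. Algorithm (1) is the case $g(t)=t_+$.

**Theorem 1.** Let $\widehat A$ be finite, $R$ positive definite and $\sigma>0$, and let C1 and C2 hold. Then for every $f$, with probability one, algorithm (4) observes each point infinitely often, $m_k\to f$, and

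$$y_{0k}\to\min_{x\in\widehat A}f(x).$$

In particular, $y_{0k}$ converges to this minimum in probability.

**Proof.** Draw in advance independent $N(0,\sigma^2)$ variables $e_j(x)$, and use $e_j(x)$ as the error of the $j$-th observation at $x$. Each observation still receives an error independent of the past, so the law of the run is unchanged. (This is a standard device; see Lattimore and Szepesvári, 2020, Section 4.6.) By the strong law, almost surely $n^{-1}\sum_{j\le n}e_j(x)\to0$ for all $x$. Fix a run on which this, C1 and C2 hold.

On this run $\widehat z_k$ is bounded, and $\widehat z_k(x)\to f(x)$ whenever $n_k(x)\to\infty$. It suffices to show that $s_k(x)\to0$ for all $x$. Indeed, (iii) then gives $n_k(x)\to\infty$ for all $x$ and $m_k=W_k\widehat z_k\to f$.

Suppose instead that $s_k(a)\ge s>0$ for some point $a$ and all $k$. Some point $b$ is chosen infinitely often, and $s_k(b)\to0$ by (ii). With $\varphi_v$ denoting the $N(0,v)$ density,

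$$U_k(x)=\int_0^\infty g_k(t)\,p_k(x,t)\,dt,\qquad p_k(x,t)=\varphi_{s_k(x)}\big(t+m_k(x)-y_{0k}\big).$$

By (i), $m_k$ is bounded, so $0\le m_k(x)-y_{0k}\le D$ for some $D$. Using $(t+D)^2\le2t^2+2D^2$, we get for $t\ge0$

$$p_k(a,t)\ge c\,e^{-t^2/s},\qquad p_k(b,t)\le\varphi_{s_k(b)}(t), \tag{5}$$

where $c=(2\pi R(a,a))^{-1/2}e^{-D^2/s}$.

By the first inequality and C2, there is $\delta>0$ with $U_k(a)\ge\delta$ for large $k$. By C2 again, there is $\tau>0$ with $g_k\le\delta/3$ on $[0,\tau]$ for all $k$. For $v<s/2$ the function $\varphi_v(t)e^{t^2/s}$ decreases in $t\ge0$, and its value at $\tau$ tends to zero with $v$. Hence, for large $k$, (5) gives $p_k(b,t)\le p_k(a,t)/3$ for all $t\ge\tau$. Splitting the integral at $\tau$, we obtain

$$U_k(b)\le\tfrac13\delta+\tfrac13U_k(a)\le\tfrac23U_k(a).$$

Moreover, $U_k(b)$ is finite by C1 once $s_k(b)<1$, since a Gaussian density of variance below 1 is bounded by a multiple of $\varphi_1$. Thus $U_k(b)<U_k(a)$ for all large $k$, and $b$ cannot be chosen infinitely often. This contradiction completes the proof. ∎

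**3. Discussion of the assumptions.** The printed statement in Katkauskaitė (1990) asks that $u_k$ be continuous and nonincreasing near $y_{0k}$, zero above it, and integrable. We check that the additional requirements of Theorem 1 are already used in the original proof. Below, $Z$ is a standard Gaussian variable and $\mathrm M$ denotes expectation over $Z$.

The nonsingularity of $R$ is used in formula (10) of that paper. The argument around its formula (11) treats $u_k$ as nonincreasing on the whole line, which makes $u_k$ nonnegative. It also uses that expected utility tends to zero with the variance and otherwise stays above a constant independent of $k$. For $G_k(v)=\mathrm M\,g_k(\sqrt v\,Z)$, these two properties read

$$\lim_{v\downarrow0}\,\sup_kG_k(v)=0,\qquad \inf_kG_k(v)>0\quad\text{for every }v>0.$$

They imply C2. Its first half follows from $G_k(t^2)\ge g_k(t)\,P\{Z\ge1\}$. For the second half, choose $v$ with $\sup_kG_k(2v)\le1$. Since $\varphi_v(t)=\sqrt2\,e^{-t^2/(4v)}\varphi_{2v}(t)$,

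$$G_k(v)\le\varphi_v(0)\int_0^Tg_k(t)\,dt+\sqrt2\,e^{-T^2/(4v)},$$

and it remains to take $T$ large. So Theorem 1 covers the utilities to which the original argument applies.

None of these requirements can be omitted. Let $\widehat A=\{a,b\}$. For a singular model, take $\xi(a)=-\xi(b)$ and $f\equiv1$. Then $y_{0k}\le0<\min f$ for all $k$, whichever points are observed.

For the conditions on the utility, take $R=I$, $f(a)=-2$, $f(b)=-1$, $x_1=b$ and $\sigma\le1/2$. Put

$$v_k=\frac{\sigma^2}{k+\sigma^2},\qquad h_k=\frac{k-\sum_{j\le k}e_j(b)}{k+\sigma^2}.$$

Let $B$ be the event that $|\sum_{j\le k}e_j(b)|\le k/4$ for all $k$. The supremum of $|\sum_{j\le k}e_j(b)|/(k\sigma)$ is almost surely finite, and its law does not depend on $\sigma$. Hence $P(B)>0$ for small $\sigma$. On $B$ we have $3/5\le h_k\le5/4$, and as long as only $b$ has been observed,

$$y_{0k}=-h_k,\qquad U_k(b)=\mathrm M\,g_k(\sqrt{v_k}\,Z),\qquad U_k(a)=\mathrm M\,g_k(Z-h_k).$$

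Each utility below satisfies the printed assumptions and gives $U_k(b)>U_k(a)$ in this situation. By induction, $a$ is never observed on $B$. There $y_{0k}\ge-5/4$ for all $k$, while $\min f=-2$, so convergence in probability fails.

1. *Nonnegativity omitted.* Let $g_k(t)=t_+-Kt_+^2$. For large $K$ we have $U_k(a)\le\mathrm M Z_+-K\,\mathrm M(Z-5/4)_+^2<0$. With $K$ fixed and $\sigma$ small, $U_k(b)=\sqrt{v_k/(2\pi)}-Kv_k/2>0$, because $v_k\le\sigma^2$.

2. *First half of C2 omitted.* Let $g_k(t)=\min\{1,\,2t_+/\sqrt{v_k}\}$. Then $U_k(b)\ge P\{Z\ge1/2\}>P\{Z>3/5\}\ge U_k(a)$.

3. *Second half of C2 omitted.* Let $g_k(t)=\min\{\sqrt{v_k}/2,\,t_+\}$. This is a positive multiple of the preceding utility, so it leads to the same choices.
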